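# Small LPs for Finite Horizon Constrained Risk MDPs, with a SETH-Optimal Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A risk sensitive Markov decision process (MDP) minimizes the expected exponential of the accumulated cost. Under constraints, the known linear program (LP) for the finite horizon problem augments the state, and its size can be exponential in the horizon. We consider finite models with history dependent policies, a fixed number $d$ of risk criteria (one objective and $d-1$ constraints), and any number $m$ of expected cost constraints. The data, including the exponentiated costs, are rational and have total length $L$. In time $\epsilon^{-d/2}\,\mathrm{poly}(L,\log(1/\epsilon))$ we either detect infeasibility or construct an LP with $d+m$ rows. Its solution meets the expected cost constraints exactly and the risk criteria within a factor $1+\epsilon$. Rounding the accumulated costs gives the exponent $d$ instead of $d/2$. Under the Strong Exponential Time Hypothesis (SETH), we prove that $d/2$ cannot be lowered for any $d$. We also show that the exact problem is PSPACE-complete, and that an exact LP which accommodates arbitrary expected cost constraints needs exponential size in the worst case.**

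## I. Introduction

A Markov decision process models a sequence of decisions under uncertainty. Each time slot contributes a cost, which depends on the state and the action. A linear MDP judges a policy by the mean of the total cost $R$. A risk sensitive MDP, introduced by Howard and Matheson [1], uses $E[e^{\gamma R}]$ and so also accounts for fluctuations. Without constraints, backward induction solves both problems over a finite horizon.

Constraints separate the two models. Kumar, Kavitha and Hemachandra [2] give primal and dual LPs for the unconstrained risk MDP. Their Theorem 2 handles a bound on an expected cost by adding the accumulated multiplicative cost to the state. As they note, this component can take $(|\mathcal X||\mathcal A|)^t$ values at slot $t$.

Later work treats more general constraints. Uday Kumar et al. [3] allow several linear and risk constraints, and also solve their finite horizon problems by state augmentation. Singh and Kavitha [4] give a fixed point method for one risk constraint. Haskell and Jain [5] use infinite dimensional LPs and their finite approximations, and Borkar [6] treats ergodic criteria.

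There are also related computational results. Liu and Koenig [7] apply functional value iteration to linear-plus-exponential utilities. Mannor and Tsitsiklis [8] give hardness results and pseudopolynomial algorithms for mean-variance problems. McMahan [9] gives an approximation scheme, cubic in $1/\epsilon$, for deterministic policies under a class of recursively computable constraints.

Rounding the costs before augmenting the state already gives a polynomial approximation scheme for our problem. We regard this as folklore. With $d$ risk criteria, its state space grows like $\epsilon^{-d}$. We know of no earlier bound with a smaller exponent, and of no lower bound on the exponent.

This paper determines the exponent under SETH. We obtain an algorithm with exponent $d/2$ that keeps any number of linear constraints exact, and we prove a matching lower bound for every $d$. For the problem of [2], a feasible policy within a factor $1+\epsilon$ of the optimum is found in time $\epsilon^{-1/2}\,\mathrm{poly}(L,\log(1/\epsilon))$. We also show that the exponential size of the exact LP of [2] is unavoidable.

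The exponent $d/2$ is familiar from Dudley's approximation of convex bodies in $\mathbb R^{d+1}$ [10]. Arya, da Fonseca and Mount [11] approximate Minkowski sums in nearly this time. Our method is inspired by these results, but their errors are relative to the width of the body. Here the error must be relative to each risk cost, and it must vanish in the linear costs. We obtain this from a table indexed by the ratios of the risk costs to their Lagrange multipliers.

Section II gives the model and the results, and Section III gives two applications. Sections IV–VI prove the theorems. The lemmas are proved in the Appendix.

**Notation:** Vector inequalities are componentwise. The inner product is $u\cdot v$ and the componentwise product is $u\circ v$. The accuracy $\epsilon$ is the reciprocal of a positive integer. Time is measured on a random access machine with logarithmic cost.

## II. Risk MDP Framework and Main Results

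The model has finite state and action sets $\mathcal X,\mathcal A$, a horizon $T\ge1$, an initial distribution $\alpha$ and transition probabilities $p_t(x'|x,a)$. A policy $\Pi$ may randomize and may use the whole history. For $1\le i\le d$ and $1\le j\le m$, let

$$
\begin{aligned}
J_i(\Pi)&=E^{\alpha,\Pi}\big[e^{R_i}\big],\qquad R_i=\sum_{t<T}r_{i,t}(X_t,A_t)+r_{i,T}(X_T),\\
F_j(\Pi)&=E^{\alpha,\Pi}\Big[\sum_{t<T}f_{j,t}(X_t,A_t)+f_{j,T}(X_T)\Big].
\end{aligned}\tag{1}
$$

Risk parameters are absorbed into the costs, which may have either sign. Write $\rho_{i,t}=e^{r_{i,t}}$.

### A. Constrained Risk MDP

The problem is

$$
\min_\Pi J_1(\Pi)\quad\text{subject to}\quad J_i(\Pi)\le C_i\ \ (2\le i\le d),\qquad F(\Pi)\le B,\tag{2}
$$

where each $C_i>0$. Its value is $J^*$, with $J^*=\infty$ if it is infeasible. The problem of [2] is the case $d=m=1$.

The input lists the rational numbers $\alpha,p_t,\rho_t,f_t,C,B$, slot by slot, in $L$ bits. Since the input contains $\rho$ rather than $r$, the length $L$ grows at least linearly with the magnitude of $r$.

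History dependence is needed, and the augmented state of [2] supplies it. For example, let $X_0=\pm1$ with equal probabilities, let $X_1$ be constant, and let $R=X_0+A_1$ with $A_1=\pm1$. Impose $E[R]\ge0$. The choice $A_1=-X_0$ gives $E[e^R]=1$, while every feasible Markov policy gives at least $\cosh^2 1$.

By drawing in advance the action for every history, any policy becomes a lottery over deterministic policies. Conversely, we admit such lotteries as policies. The achievable vectors $(J,F)$ therefore form the convex hull of those of the deterministic policies.

### B. Dynamic Programming

A deterministic policy $\sigma$ started at $(t,x)$, with $t<T$, consists of an action $a$ and a continuation $\sigma_{x'}$ for each next state. Its costs to go satisfy

$$
\begin{aligned}
J(\sigma)&=\rho_t(x,a)\circ\sum_{x'}p_t(x'|x,a)J(\sigma_{x'}),\\
F(\sigma)&=f_t(x,a)+\sum_{x'}p_t(x'|x,a)F(\sigma_{x'}).
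\end{aligned}\tag{3}
$$

At slot $T$ they equal $\rho_T(x)$ and $f_T(x)$. We store $\sigma$ as a node holding $a$, pointers to the continuations, and the exact vector $(J,F)$. Executing it takes one pointer move per slot.

Let $\Gamma$ be the product of $b(1+|a|)$ over all input entries $a/b$, written with $b>0$. Then $\log\Gamma=O(L)$. When a cost is expanded over trajectories, each term uses each input entry at most once. Hence, for deterministic policies started at any $(t,x)$ or from $\alpha$,

$$
\Gamma J_i,\ \Gamma F_j\in\mathbb Z,\qquad \Gamma^{-1}\le J_i\le\Gamma,\qquad |F_j|\le\Gamma.\tag{4}
$$

Also $\Gamma^{-1}\le\rho_{i,t}\le\Gamma$.

Fix multipliers $\lambda\in\mathbb Q^m$. For $w\in(0,\infty)^d$ define

$$
U(\sigma,w)=w\cdot J(\sigma)+\lambda\cdot F(\sigma),\qquad V_t(x,w)=\min_\sigma U(\sigma,w),
$$

where the minimum is over deterministic policies started at $(t,x)$. The function $V_t(x,\cdot)$ is concave, and (3) gives

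$$
V_t(x,w)=\min_a\Big\{\lambda\cdot f_t(x,a)+\sum_{x'}p_t(x'|x,a)\,V_{t+1}\big(x',\rho_t(x,a)\circ w\big)\Big\}.\tag{5}
$$

### C. Main Results

*1) A small LP.* Given deterministic policies $\sigma^1,\dots,\sigma^k$, consider the following LP over lotteries $\xi$:

$$
\begin{aligned}
\min_{\xi\ge0}\quad&\sum_l\xi_lJ_1(\sigma^l)\\
\text{subject to:}\quad&\sum_l\xi_lJ_i(\sigma^l)\le(1+\epsilon)C_i\quad(2\le i\le d),\\
&\sum_l\xi_lF(\sigma^l)\le B,\qquad\sum_l\xi_l=1.
\end{aligned}\tag{6}
$$

It has $d+m$ rows, so a basic solution mixes at most $d+m$ policies.

**Theorem 1:** Fix $d\ge1$, and let $m$ be part of the input.

(a) There is a deterministic algorithm with running time
$$\epsilon^{-d/2}\,\mathrm{poly}(L,\log(1/\epsilon))$$
that either reports correctly that (2) is infeasible, or outputs $k\le\mathrm{poly}(L,\log(1/\epsilon))$ deterministic policies and their costs. In the second case (6) is feasible, and each of its optimal solutions defines a policy $\Pi$ with

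$$
J_1(\Pi)\le(1+\epsilon)J^*,\qquad J_i(\Pi)\le(1+\epsilon)C_i\ \ (i\ge2),\qquad F(\Pi)\le B.\tag{7}
$$

(b) If $m=0$ and $d\ge2$, the same holds with exponent $(d-1)/2$ in place of $d/2$, and with $C_d$ in place of $(1+\epsilon)C_d$ in (6) and (7). ■

No strict feasibility is assumed. The policy is exactly feasible when $d=1$, and also when $d=2$ and $m=0$, which is the pair of criteria in [4].

*2) Optimality of the exponent.* An *$\epsilon$-test* receives a model, bounds $C\in\mathbb Q_{>0}^d$ and $B$, and $\epsilon$. It must accept if some policy has $J\le C$ and $F\le B$. It must reject if no policy has $J\le(1+\epsilon)C$ and $F\le B+\epsilon\mathbf 1$. Theorem 1 gives such a test: accept when it returns a policy with $J_1\le(1+\epsilon)C_1$.

**Theorem 2:** Assume SETH, and fix $d\ge1$ and $\delta>0$.

(a) For $m=1$, no $\epsilon$-test runs in time $\epsilon^{-d/2+\delta}\,\mathrm{poly}(L)$.

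(b) For $m=0$ and $d\ge2$, no $\epsilon$-test runs in time $\epsilon^{-(d-1)/2+\delta}\,\mathrm{poly}(L)$.

Both statements hold for models with one state, two actions and $|R_i|\le2$. ■

*3) Exact solutions.* For $d=1$, let $\mu^\Pi$ list the probabilities $P(X_t=x,A_t=a)$ and $P(X_T=x)$. Say that an LP *represents* the model if an affine image of its feasible region equals

$$\mathcal P=\{(\mu^\Pi,J_1(\Pi)):\Pi\text{ is a policy}\}.$$

Arbitrary expected cost constraints can then be appended as extra rows. The augmented LP of [2], before its budget row is added, represents the model.

**Theorem 3:** (a) Deciding whether some policy has $J\le C$ and $F\le B$ is PSPACE-complete. Hardness holds with $d=m=1$, two states and two actions.

(b) For every even $T$ there is a model with $O(T^2)$ states, two actions and real costs satisfying $|R_1|\le1$, such that every LP representing it has at least $(3/2)^{T/2}$ inequalities. Sign constraints count as inequalities. ■

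Part (b) needs no complexity assumption. By part (a), the slack on the risk constraints in Theorem 1(a) cannot be removed unless P $=$ PSPACE.

### D. Comparison with State Augmentation

Let $\Lambda\ge1$ bound the absolute partial sums of the costs $r_i$. Rounding each cost to a multiple of a step of order $\epsilon/T$ changes each $J_i$ by a factor $1+O(\epsilon)$ and leaves $F$ unchanged. The augmented component then takes $O((T\Lambda/\epsilon)^d)$ values.

| Method | Risk criteria | Size or time |
|---|---|---|
| State augmentation [2], [3] | exact | size up to exponential in $T$ |
| Augmentation after rounding | factor $1+O(\epsilon)$ | size $\epsilon^{-d}\,\mathrm{poly}(L)$ |
| Theorem 1(a) | factor $1+\epsilon$ | time $\epsilon^{-d/2}\,\mathrm{poly}(L,\log(1/\epsilon))$ |

Rounding amounts to placing a grid on $w$ in (5). Since $V_t$ has kinks, relative spacing $h$ can cause an error of order $h$, even with interpolation. We place the grid on the ratios $J_i/w_i$, where spacing $h$ loses only a factor $1-h^2$.

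## III. Two Applications

Both examples extend models of [2], and their data are taken to be rational. In the original versions the accumulated cost is a multiple of a small integer count, so the augmented LP is already small. This need not hold when the parameters vary with time.

### A. Power Constrained Delay Tolerant Networks

Let $X_t$ relays carry a message, and let each meet the destination at rate $\nu_t$. Delivery fails with probability $E[\exp(-\sum_t\nu_tX_t)]$. The source may have a separate expected energy budget for each of many time windows. Theorem 1 with $d=1$ meets all the budgets and minimizes the failure probability within a factor $1+\epsilon$. The guarantee is relative, so it remains informative when failures are rare.

### B. Queueing with Losses

Include in the state an indicator $I_t$ that a job was just lost, and let $\gamma_t$ be the penalty for that loss. The objective is $E[\exp(\sum_t\gamma_tI_t)]$. Theorem 1(a) handles bounds on the expected use of the fast server. Theorem 1(b) handles instead one bound on an exponential moment of that use. In both cases the constraints hold exactly and the exponent is $1/2$.

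## IV. Proof of Theorem 1

### Approach

The proof has four steps.

*Step 1:* We recall a certificate produced by the ellipsoid method.

*Step 2:* We use it to compress an approximate minimizer of $U$ into a table.

*Step 3:* We alternate compression with the recursion (5).

*Step 4:* We generate the columns of (6) and obtain exact feasibility.

### Step 1: A Certificate

The following lemma is known in several forms: accuracy certificates [12], the ellipsoid against hope method [13], and expected variational inequalities [14]. The Appendix derives the form we use. No continuity or monotonicity of $g$ is required.

**Lemma 1:** Let $Q=[a,b]^n$ with $a<b$, and let $\eta,H>0$, all rational. Suppose a subroutine returns, for each rational $c\in Q$, a rational vector $g(c)$ with $\|g(c)\|_\infty\le H$. One can compute query points $c^1,\dots,c^k\in Q$ and a probability vector $\xi$ such that

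$$
\sum_l\xi_l\,g(c^l)\cdot(c^l-v)\le\eta\qquad\text{for all }v\in Q.\tag{8}
$$

The number and the bit lengths of the queries are polynomial in $n$ and the lengths of $a,b,\eta,H$. The remaining work is polynomial in these quantities and the lengths of the answers. ■

### Step 2: Compression into a Table

Fix $\lambda$. Let $\beta\in(0,1]$ be rational and let $W\ge1$ be an integer. A *$(\beta,W)$-solver* for $(t,x)$ receives a rational $w\in[1/W,W]^d$. It returns a stored deterministic policy $\sigma$, started at $(t,x)$, with

$$
U(\sigma,\beta w)\le V_t(x,w).\tag{9}
$$

The factor $\beta$ affects only the risk costs. This is why the linear constraints will remain exact.

The next lemma is the core of the proof. In it, "polynomial" refers to $L$ and the bit lengths of $\lambda,\beta,h,W$, and of $w$ in the case of a query.

**Lemma 2:** Let $h\le1/2$ be a power of $1/2$, let $\kappa=1-h^2$, and let $K=\lceil\log_2(\Gamma W)\rceil$. From a $(\beta,2W)$-solver for $(t,x)$ one can build a table with $((2K+1)/h)^d$ entries. Each entry takes polynomially many calls and polynomial additional time. The table yields a $(\kappa\beta,W)$-solver for $(t,x)$ that runs in polynomial time and never calls the original solver. ■

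### Step 3: Backward Induction

Let $h$ be the largest power of $1/2$ with $Th^2\le\epsilon/4$. Then $1/h\le4\sqrt{T/\epsilon}$ and $\kappa^T\ge1-\epsilon/4$.

Let a rational $w^0>0$ be given. Choose the least integer $W_0\ge1$ with $w^0\in[1/W_0,W_0]^d$, and put $W_t=(2\Gamma)^tW_0$. We construct a $(\kappa^{T-t},W_t)$-solver for every $(t,x)$. At slot $T$ there is only one policy, and it satisfies (9) with $\beta=1$.

Suppose the solvers for slot $t+1$ are available, and put $\beta=\kappa^{T-t-1}$. Let $w\in[1/(2W_t),2W_t]^d$. For each $a$ and $x'$, query the solver for $(t+1,x')$ at $\rho_t(x,a)\circ w$, which lies in its range. Let $\sigma_a$ play $a$ and continue with the returned policies $\sigma_{a,x'}$. By (3) and (9),

$$
\begin{aligned}
U(\sigma_a,\beta w)&=\lambda\cdot f_t(x,a)+\sum_{x'}p_t(x'|x,a)\,U\big(\sigma_{a,x'},\beta\rho_t(x,a)\circ w\big)\\
&\le\lambda\cdot f_t(x,a)+\sum_{x'}p_t(x'|x,a)\,V_{t+1}\big(x',\rho_t(x,a)\circ w\big).
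\end{aligned}
$$

By (5), returning the $\sigma_a$ with the least $U(\sigma_a,\beta w)$ gives a $(\beta,2W_t)$-solver. Lemma 2 converts it into the required solver for $(t,x)$.

Finally, query all the solvers of slot $0$ at $w^0$, and follow the policy returned for the observed initial state. Every policy is a lottery over deterministic ones. So, writing $w=w^0$ and $\beta=\kappa^T$, we obtain a deterministic $\sigma$ with

$$
\beta w\cdot J(\sigma)+\lambda\cdot F(\sigma)\le w\cdot J(\Pi)+\lambda\cdot F(\Pi)\qquad\text{for all }\Pi.\tag{10}
$$

There are $T|\mathcal X|$ tables. Each entry needs polynomially many queries to the tables of the next slot, and those queries do not recurse.

Bit lengths do not compound across slots. Lemma 1 bounds the query lengths independently of the answers, (4) bounds the lengths of all policy costs, and $\log W_t=O(TL+\log W_0)$. Thus (10) is achieved in time $\epsilon^{-d/2}$ times a polynomial in $L$, $\log(1/\epsilon)$ and the length of $(w,\lambda)$.

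### Step 4: Exact Feasibility and the LP

Running the ellipsoid method with an approximate oracle to obtain a lottery is a standard idea; see Carr and Vempala [15]. We need the following version.

**Lemma 3:** Let $\beta\in(0,1]$ and $C,B$ be rational. Suppose a subroutine returns, for each rational $(w,\lambda)\in(0,1]^{d+m}$, the costs of a deterministic policy satisfying (10). Then polynomially many calls produce a list of policies with the following property. If some policy has $J\le C$ and $F\le B$, then some lottery over the list has

$$\beta J\le C,\qquad F\le B.\tag{11}$$

The number of calls, their lengths and the remaining work are polynomial in $L$ and the lengths of $\beta,C,B$. ■

Apply Lemma 3 with Step 3 and a trial value of $C_1$. Call $C_1$ *accepted* if the list admits a lottery satisfying (11), which an LP decides. Every $C_1\ge J^*$ is accepted. If $C_1=\Gamma$ is not accepted, then (2) is infeasible by (4), and we report this.

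Otherwise bisect $[1/\Gamma,\Gamma]$, keeping the upper end accepted and the lower end at most $J^*$. Stop when the length is at most $\epsilon/(4\Gamma)$. Since $J^*\ge1/\Gamma$, the upper end is then at most $(1+\epsilon/4)J^*$. Output its list. We have

$$\frac1\beta\le\frac{1+\epsilon/4}{\beta}\le\frac{1+\epsilon/4}{1-\epsilon/4}\le1+\epsilon.$$

Hence the lottery in (11) is feasible for (6) and has objective at most $(1+\epsilon)J^*$. The bisection takes $O(L+\log(1/\epsilon))$ rounds. This proves part (a).

The argument used the lottery representation, the bounds involving $\Gamma$, and the recursion (3) with nonnegative coefficients $p_t$. Given these facts, it did not use $\sum_{x'}p_t(x'|x,a)=1$. For part (b), define for $t<T$

$$\tilde p_t=\rho_{d,t}\,p_t,\qquad\tilde\rho_{i,t}=\rho_{i,t}/\rho_{d,t}\ \ (i<d),\qquad\tilde f_t=0,$$

with terminal values $\tilde\rho_{i,T}=\rho_{i,T}$ and $\tilde f_T=\rho_{d,T}$. Then $(J_1,\dots,J_{d-1})$ and $F:=J_d$ satisfy (3) with these data. The bounds (4) are unchanged, and $\Gamma^{-1}\le\tilde\rho_{i,t}\le\Gamma$. The proof therefore applies with $d-1$ risk criteria and the exact constraint $F\le C_d$. ■

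## V. Proof of Theorem 2

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [16]. *Under SETH, for every $\theta>0$ there is $\theta'>0$ such that Subset Sum with $n$ positive integers and target $S$ cannot be solved in time $O(S^{1-\theta}2^{\theta'n})$.*

Mannor and Tsitsiklis [8] encode Subset Sum by forcing a variance to vanish. We force near-equality in Jensen's inequality instead, using

$$e^y-y\ge1+y^2/3\qquad(|y|\le1).\tag{12}$$

This holds because $(e^y-1-y)/y^2=\int_0^1(1-s)e^{sy}ds$ is increasing and equals $1/e$ at $y=-1$.

We first describe models with rational costs $|r_{i,t}|\le1$. To obtain a valid input, replace each $e^r$ by a rational in $[(1-\epsilon/(T+1))e^r,\,e^r]$ with $O(\log(T/\epsilon))$ bits. This takes polynomial time. The risk costs $\hat J_i$ of the rounded model satisfy

$$(1-\epsilon)J_i\le\hat J_i\le J_i.\tag{13}$$

*Splitting into digits.* Let the items be $q_1,\dots,q_n\le S$, and put $M=\lceil(S+1)^{1/d}\rceil$. Write $q_{j,i}$ and $S_i$, for $1\le i\le d$, for the base $M$ digits, least significant first. A set $I$ has sum $S$ if and only if there are carries $c_1,\dots,c_{d-1}\in\{0,\dots,n\}$, with $c_0=c_d=0$, such that

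$$\sum_{j\in I}q_{j,i}=b_i:=S_i+Mc_i-c_{i-1}\qquad(1\le i\le d).\tag{14}$$

We build one model for each of the $(n+1)^{d-1}$ carry vectors. For every $I$, the two sides of (14) differ by at most $2nM$. Put $N=2dnM$ and $\epsilon=1/(20dN^2)$.

*The model.* There is one state, the actions are $0$ and $1$, and $T=n$. Set

$$r_{i,j-1}(a)=a\,q_{j,i}/N,\qquad r_{i,T}=-b_i/N,\qquad f_t=-\sum_ir_{i,t}.$$

The bounds are $C_i=1$ and $B=0$. On every trajectory $|R_i|\le1/d$, and $R_i$ is an integer multiple of $1/N$. After rounding, all total costs still lie in $[-2,2]$.

If (14) has a solution, selecting it gives $R_i=0$ for all $i$. Then $\hat J\le\mathbf 1$ and $F=0$, so the test accepts.

If (14) has no solution, then $\sum_iR_i^2\ge N^{-2}$ on every trajectory. By (12), every policy satisfies

$$\sum_iJ_i+F=E\sum_i(e^{R_i}-R_i)\ge d+\frac1{3N^2}.$$

Suppose a policy had $\hat J_i\le1+\epsilon$ for all $i$ and $F\le\epsilon$. By (13), $J_i\le1+3\epsilon$. The left side would then be at most $d+(3d+1)\epsilon\le d+1/(5N^2)$, a contradiction. So the test rejects.

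*Running time.* We may assume $\delta<d/2$. A test as in part (a) would solve Subset Sum in time

$$(n+1)^{d-1}N^{d-2\delta}\,\mathrm{poly}(n,\log S)=S^{1-2\delta/d}\,\mathrm{poly}(n,\log S).$$

This contradicts [16] with $\theta=\delta/d$, and proves part (a).

For part (b), replace the linear constraint by one more risk criterion, with $r_{d+1,t}=-\sum_{i\le d}r_{i,t}$ and $C_{d+1}=1$. Then $\sum_{i\le d+1}R_i=0$ and $|R_{d+1}|\le1$. A solution of (14) again forces acceptance. If there is none, (12) gives

$$\sum_{i\le d+1}J_i\ge d+1+\frac1{3N^2}>(d+1)(1+3\epsilon),$$

which forces rejection. Thus $d+1$ risk criteria alone require the exponent $d/2$, for every $d\ge1$. ■

## VI. Proof of Theorem 3

*Part (a), membership.* Evaluate (5) depth first, returning the cost vector of a minimizer. The depth is $T$ and all numbers have polynomial length. This implements (10) with $\beta=1$ in polynomial space. Lemma 3 uses only the cost vectors. With $\beta=1$, its list admits a lottery satisfying (11) exactly when the instance is feasible.

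*Part (a), hardness.* For natural numbers $q_1,\dots,q_n,S$ with $n$ even, deciding

$$\exists y_1\,\forall y_2\cdots\exists y_{n-1}\,\forall y_n\in\{0,1\}:\quad\sum_jq_jy_j=S$$

is PSPACE-complete [17, Lemma 4]. Following Haase and Kiefer [18], we replace the universal player by fair coins.

Let $T=n/2$ and $X_0=0$, and let $X_1,\dots,X_T$ be independent fair bits. The actions are bits. With $q_0=0$ and $N=1+S+\sum_jq_j$, set

$$r_t(x,a)=\frac{q_{2t}x+q_{2t+1}a}{N},\qquad r_T(x)=\frac{q_nx-S}{N},\qquad f_t=-r_t.$$

Round as in (13) with $\epsilon=2^{-T}/(20N^2)$, which needs polynomially many bits. Take $C_1=1$ and $B=0$.

Deterministic policies are the strategies of the existential player. If the formula is true, one of them has $R=0$ surely, so $\hat J\le1$ and $F=0$.

If it is false, every deterministic policy has $|R|\ge1/N$ with probability at least $2^{-T}$. The same then holds for every policy. By (12), $F\le0$ implies $J\ge1+20\epsilon/3$. Hence $\hat J\ge(1-\epsilon)(1+20\epsilon/3)>1$, and the instance is infeasible.

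*Part (b).* Let $\mathrm{COR}(k)=\mathrm{conv}\{yy^{\mathsf T}:y\in\{0,1\}^k\}$. Fiorini et al. [19] proved that its LP formulations have exponential size. Kaibel and Weltge [20] showed that any polyhedron with $\mathrm{COR}(k)$ as an affine image needs at least $(3/2)^k$ inequalities.

Let $T=2k$. During the first $k$ slots there is a single state. The actions are bits $y_1,\dots,y_k$, and $y_l$ costs $2^{l-1-k}y_l$. The state then becomes $(i,j,1)$, where $(i,j)$ is uniform on $\{1,\dots,k\}^2$ and independent of the past.

During the last $k$ slots the actions are bits $y'_1,\dots,y'_k$, and $y'_l$ costs $-2^{l-1-k}y'_l$. The third state component becomes $0$ if $l\in\{i,j\}$ and $y'_l=0$. Otherwise the state is unchanged. The terminal cost is zero. Thus $|R|\le1$ and $X_T=(i,j,y'_iy'_j)$, and $R=0$ exactly when $y'=y$.

The mean $E[R]$ is linear in $\mu$. The inequality $J_1-E[R]\ge1$ holds on $\mathcal P$, with equality exactly when $R=0$ almost surely. On the face where equality holds,

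$$k^2P\big(X_T=(i,j,1)\big)=E[y_iy_j].$$

Every fixed $y$ is realized on this face, by playing it twice. The face therefore maps linearly onto $\mathrm{COR}(k)$. Restricting an LP to this face adds one equation and no inequality, so the bound of [20] applies. ■

## VII. Conclusions and Future Directions

For a fixed number $d$ of risk criteria, the finite horizon constrained risk MDP can be approximated with accuracy exponent $d/2$, with all linear constraints kept exact. Under SETH no smaller exponent is possible. The exact problem is PSPACE-complete, and LPs that represent the model exactly have exponential size in the worst case.

The polynomial factor in Theorem 1 comes from nested uses of the ellipsoid method. We have not optimized it and make no claim about practical speed. Our tables also depend on the linear costs through the multipliers. The least size of a single approximate LP that serves all choices of linear costs is left open.

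## VIII. Appendix

**Proof of Lemma 1:** We use the finite precision central-cut ellipsoid method [21, Section 3.2]. Started from a ball containing $Q$, it maintains an ellipsoid that contains every point of the ball satisfying all cuts made so far. It reaches a prescribed volume after polynomially many cuts. The bit lengths of its centres are polynomially bounded, independently of the cuts. For $n=1$ we use bisection.

Put $\delta=\min\{b-a,\eta/(nH)\}$. At a centre outside $Q$, cut with the normal of a violated facet of $Q$. At a centre $c\in Q$, query $g(c)$. If $g(c)=0$, this point alone satisfies (8). Otherwise keep the half-space $\{v:g(c)\cdot(c-v)\ge0\}$. Stop when the volume is below $\delta^n$. At least one query has been made, since $\mathrm{vol}(Q)\ge\delta^n$.

Suppose some $v\in Q$ had $g(c^l)\cdot(c^l-v)>\eta$ for all $l$. Then every $v'\in Q$ with $\|v'-v\|_\infty\le\delta$ would satisfy all the cuts. These points have volume at least $\delta^n$, a contradiction. Hence

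$$\max_{v\in Q}\min_l\,g(c^l)\cdot(c^l-v)\le\eta.$$

The minimax theorem gives a probability vector $\xi$ satisfying (8). For fixed $\xi$, the maximum over the box separates by coordinates, so an LP of polynomial size finds $\xi$. ■

**Proof of Lemma 2:** Write $V=V_t(x,\cdot)$ and set

$$Q=\Big[\frac1{2W},2W\Big]^d,\qquad Q'=[2^{-K},2^K]^d,\qquad\eta=\frac{h^2}{8\cdot2^KW^2}.$$

Let
$$\mathcal G=\{2^k(1+jh):\ k,j\in\mathbb Z,\ |k|\le K,\ 0\le j<1/h\}.$$
This set has $(2K+1)/h$ elements, each of length $O(K+\log(1/h))$. Rounding the coordinates of $c\in Q'$ down to $\mathcal G$ gives a vector $s(c)$ with $1\le c_i/s_i(c)\le1+h$.

*Building an entry.* Fix $s\in\mathcal G^d$. Let $\sigma(u)$ be the answer of the given solver at $u\in Q$. Apply Lemma 1 on $Q$, with accuracy $\eta$, to

$$g(u)=s\circ u-\beta J(\sigma(u)),$$

which is bounded by $2^{K+2}W+\Gamma$. We obtain points $u^l$, policies $\sigma^l=\sigma(u^l)$ and weights $\xi_l$. The entry for $s$ stores these policies and the point $u_s=\sum_l\xi_lu^l$.

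For every $v\in Q$, (9) gives

$$
\begin{aligned}
U(\sigma^l,\beta v)&=U(\sigma^l,\beta u^l)+\beta J(\sigma^l)\cdot(v-u^l)\\
&\le V(u^l)+(s\circ u^l)\cdot(v-u^l)+g(u^l)\cdot(u^l-v).
\end{aligned}
$$

The function $u\mapsto V(u)+\sum_is_iu_i(v_i-u_i)$ is concave. Averaging with the weights $\xi_l$ and using (8), we get

$$\min_lU(\sigma^l,\beta v)\le V(u_s)+(s\circ u_s)\cdot(v-u_s)+\eta\qquad\text{for all }v\in Q.\tag{15}$$

*Answering a query.* Given $w\in[1/W,W]^d$, apply Lemma 1 on $Q'$, with accuracy $\eta$, to

$$g'(c)=\tfrac12\big(w\circ w-u_{s(c)}\circ u_{s(c)}\big).$$

This vector is bounded by $2W^2$, and evaluating it takes one table lookup. Among the policies stored in the visited entries, return one that minimizes $U(\sigma,\kappa\beta w)$. The time is polynomial.

*Correctness.* Let $\sigma^*$ attain $V(w)$, and put $c_i^*=J_i(\sigma^*)/w_i$. By (4), $c^*\in Q'$. Applying (8) at $c^*$ shows that some visited point $c$ satisfies $g'(c)\cdot(c-c^*)\le\eta$. Write $s=s(c)$ and $u=u_s$.

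Since $V(u)\le U(\sigma^*,u)$ and $w_i(u_i-w_i)\le(u_i^2-w_i^2)/2$, we have

$$
V(u)-V(w)\le\sum_ic_i^*w_i(u_i-w_i)\le-g'(c)\cdot c^*\le\frac12\sum_ic_i(u_i^2-w_i^2)+\eta.\tag{16}
$$

As $\kappa\ge3/4$, the point $v=\kappa w$ lies in $Q$. Put $\tau_i=c_i/s_i\in[1,1+h]$. By (15) and (16), some policy $\sigma$ in the entry for $s$ satisfies

$$
U(\sigma,\kappa\beta w)-V(w)\le2\eta+\sum_is_i\Big[\kappa u_iw_i-\frac{2-\tau_i}2u_i^2-\frac{\tau_i}2w_i^2\Big].\tag{17}
$$

We have $0<2-\tau_i\le1$ and $\tau_i(2-\tau_i)=1-(\tau_i-1)^2\ge\kappa$. Maximizing over $u_i$ shows that the $i$th bracket is at most

$$-\frac{\tau_i(2-\tau_i)-\kappa^2}{2(2-\tau_i)}\,w_i^2\le-\frac{\kappa-\kappa^2}2\,w_i^2\le-\frac38h^2w_i^2.$$

Since $s_iw_i^2\ge2^{-K}W^{-2}$, the sum in (17) is at most $-3\eta$. Hence $U(\sigma,\kappa\beta w)\le V(w)$, and the returned policy is at least as good. ■

**Proof of Lemma 3:** Put $n=d+m$ and

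$$z(\sigma)=\big(\beta J(\sigma)-C,\ F(\sigma)-B\big).$$

By (4), we can compute positive integers $D,H$ of polynomial length such that $Dz(\sigma)\in\mathbb Z^n$ and $\|z(\sigma)\|_\infty\le H$ for every deterministic $\sigma$. Set

$$\Delta=(n+1)!\,(DH)^{n+1},\qquad\eta=\frac1{2nH\Delta}.$$

For $c=(w,\lambda)$, let $\sigma(c)$ be the policy given by the subroutine. Apply Lemma 1 on $[\eta,1]^n$, with accuracy $\eta$, to $g(c)=-z(\sigma(c))$. The list consists of the policies $\sigma^l=\sigma(c^l)$. Write $z^l=z(\sigma^l)$ and $\bar z=\sum_l\xi_lz^l$.

Suppose some policy has $J\le C$ and $F\le B$. Comparing with it in (10) gives $c^l\cdot z^l\le0$ for all $l$. By (8), $\bar z\cdot v\le\eta$ for all $v\in[\eta,1]^n$. Take $v_i=1$ and all other coordinates equal to $\eta$. Then

$$\bar z_i\le\eta+(n-1)\eta H\le\frac1{2\Delta}\qquad\text{for every }i.$$

Consequently the LP

$$\min\Big\{\zeta:\ \sum_l\xi'_lz^l\le\zeta\mathbf 1,\ \ \sum_l\xi'_l=1,\ \ \xi'\ge0,\ \ \zeta\ge0\Big\}$$

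has value at most $1/(2\Delta)$. Multiply its first $n$ rows by $D$ and add slack variables. The resulting system has $n+1$ independent rows, an integer right side, and integer coefficients of absolute value at most $DH$. Every basis determinant therefore has absolute value at most $\Delta$. By Cramer's rule, the optimal value is either $0$ or at least $1/\Delta$. It is thus $0$, and an optimal $\xi'$ satisfies (11). ■
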